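\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\polar}{\operatorname{polar}}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nF}[1]{\|#1\|_{\mathsf F}}
\newcommand{\tO}{\widetilde O}

\title{The Cost of Self-Consistency in Optimization\\ with Orthogonality Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

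\begin{document}
\maketitle

\begin{abstract}
We count the products with an expensive symmetric matrix $B$, $\|B\|\le\beta$, that are needed to minimize $g(XX^\top)+\tr(X^\top BX)$ globally subject to $X^\top X=I_p$. The term $g$ is convex, has an $L$-Lipschitz gradient and may be used free of charge. We assume that the solution spans the lowest eigenspace of its own Hamiltonian, with a spectral gap $\delta\le\min\{L,\beta\}$. If the nonlinear part of $g$ depends only on the density $\diag(XX^\top)$, as the Hartree energy does, a randomized self-consistent field method reaches any prescribed accuracy from any starting point with $p\sqrt{\beta/\delta}+L\beta/\delta^2$ products, up to logarithmic factors. For large $p$ this is the optimal cost of a single linear eigenvalue problem. Dependence on the density alone cannot be dropped. When $L/\delta$ and $\beta/\delta$ exceed an absolute constant, we construct, in polynomial dimension, a fully known convex $g$ for which every randomized algorithm needs $\Omega(p(L/\delta)\sqrt{\beta/\delta})$ products. This lower bound is sharp up to logarithmic factors.
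\end{abstract}

\section{Introduction}
We study the problem
\begin{equation}\label{prob}
\min_{X\in\R^{n\times p}}\ F(XX^\top)\quad\text{s.t.}\quad X^\top X=I_p,\qquad F=g+e,
\end{equation}
where $1\le p<n$, the part $g$ is cheap and the part $e$ is expensive. An algorithm knows $g$ and may compute with it freely, in exact arithmetic. It learns about $e$ through \emph{queries}. A query consists of a rank-$p$ orthogonal projector $P$ and a vector $x$, and it returns $\nabla e(P)x$. The main case is $e(P)=\tr(BP)$, where a query is a product $Bx$.

This division of costs comes from Hartree--Fock-like calculations, in which the exchange operator dominates the running time. Lin \cite{Lin} compresses that operator on the current subspace. Lin and Lindsey \cite{LL} prove that, for linear $F$, the resulting asymptotic rate does not depend on the norm of the cheap matrix. Hu, Jiang, Lin, Wen and Yuan \cite{HJLWY} develop a general strategy: the cheap terms, including the nonlinear ones, are kept in the subproblem, and the expensive term is replaced by Nystr\"om and quasi-Newton models. Their analysis gives stationarity, and a local superlinear rate under a Dennis--Mor\'e condition. It leaves open how many expensive products are needed. In particular, is a cheap nonlinear term really free, or does self-consistency force us to pay for many linear eigenvalue problems?

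Existing guarantees do pay for many. Let $g$ be convex with an $L$-Lipschitz gradient, and let $\delta$ be the spectral gap at the solution. The block Frank--Wolfe argument of \cite{AHHL} gives $O((L/\delta)\log(1/\varepsilon))$ eigenvalue problems; see \cite{DFXY,Garber} for related results under strict complementarity. The local rate of the damped self-consistent field (SCF) iteration is governed by a similar ratio \cite{CKL}. On the other side, a linear problem with $\|B\|\le\beta$ requires $\Omega(p\sqrt{\beta/\delta})$ products when $\beta/\delta$ is large; see \cite{SAR} and \cite[Theorem 4.6 and Lemma 5.2]{Zhang}.

\subsection{Our contribution}
We call $g$ \emph{local} if
\begin{equation}\label{local}
g(P)=\tr(AP)+G(\diag P).
\end{equation}
Under convexity of $g$ and a gap at the solution (Assumption \ref{ass}), the answer depends on this structure.
\begin{itemize}
\item For local $g$, the cost of self-consistency is \emph{added} to that of the linear problem. A variance-reduced SCF method converges from every starting point with
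\[
\tO\big(p\sqrt{\beta/\delta}+L\beta/\delta^2\big)
\]
queries (Theorem \ref{thm:upper}). It solves only logarithmically many eigenvalue problems, and it needs no gap away from the solution. The norm of $A$ enters only through logarithms. For $p\ge(L/\delta)\sqrt{\beta/\delta}$, the bound matches the lower bound for linear problems. The part $e$ may be nonlinear if its curvature is a small constant multiple of $\delta$.
\item For general convex $g$, the costs are \emph{multiplied}. If $L/\delta$ and $\beta/\delta$ exceed an absolute constant, there is one fixed, known $g$ for which every randomized algorithm needs
\[
\Omega\big(p\,(L/\delta)\sqrt{\beta/\delta}\big)
\]
products with $B$, even for constant accuracy per column (Theorem \ref{thm:lower}). No Nystr\"om, quasi-Newton or subspace technique avoids this, even if its subproblems are solved globally. Proposition \ref{prop:fw} attains the bound up to logarithms.
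\end{itemize}

Estimating the density from random vectors is the basis of stochastic density functional theory \cite{BNR}, where reference systems are also used to reduce the noise \cite{NBR}. The closest analysis that we know is that of Cai and Lindsey \cite{CL}. It treats the Hartree model at positive temperature, with a cost polynomial in the inverse accuracy. Our method refreshes its reference in epochs, as in \cite{JZ}, and reaches the zero-temperature solution at a cost polylogarithmic in the inverse accuracy. The lower bound starts from the Wishart technique of \cite{BHSW,Zhang}. Its new difficulty is that the algorithm can read all of $g$. We overcome this with random codes, in the spirit of Wyner's wiretap construction \cite{Wyner}.

\subsection{Applications to electronic structure calculation}
In the inner loop of the two-level SCF method \cite{Lin,HJLWY}, $B$ is the frozen exchange operator and $A$ contains the kinetic and ionic terms. The Hartree energy is $G(\rho)=\frac12\rho^\top K\rho$ with $K\succeq0$, so $L=\|K\|$.

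Consider a growing periodic cube with fixed grid spacing and $n=\Theta(p)$ points, and let $K$ be the pseudoinverse of the discrete Laplacian. Then $L=\Theta(p^{2/3})$, which is the origin of charge sloshing. If $\beta$ and $\delta$ stay fixed, the Frank--Wolfe bound is $\tO(p^{5/3})$ products and Theorem \ref{thm:upper} gives $\tO(p)$. Concave exchange-correlation terms and self-consistent exchange are covered only when their curvature is small enough to place them in $e$.

\subsection{Organization}
Section \ref{sec:method} describes the method, and section \ref{sec:conv} proves its global convergence and query bound. Section \ref{sec:nonlocal} treats nonlocal cheap terms.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\nF{\cdot}$ for the Frobenius norm, $\ip{M}{N}=\tr(M^\top N)$, and $\odot$ for the entrywise product. Eigenvalues $\lambda_i$ are in increasing order. Projectors are orthogonal unless stated otherwise, and $\Pi_M$ is the projector onto a subspace $M$ or onto the range of a matrix $M$. The vector $\diag M$ is the diagonal of $M$, and $\Diag v$ is the diagonal matrix with diagonal $v$. We set $\polar(M)=M(M^\top M)^{-1/2}$ and $\mathcal D=\{P:0\preceq P\preceq I,\ \tr P=p\}$.

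The number $\Lambda$ bounds $\beta$, $L$ and $\max_{\mathcal D}\|\nabla g\|$. Our algorithms are given $\delta,L,\beta,\Lambda$ and run their subroutines with a small tolerance $\xi$. In units where $\delta=1$, a quantity is \emph{negligible}, written $\negl$, if it is at most $\xi(n\Lambda)^{O(1)}$. The symbol $\tO$ hides a fixed power of $\log(n\Lambda/(\delta\xi))$.

\section{A variance-reduced SCF approach}\label{sec:method}
In this section $H=H_c+B$ is a symmetric matrix with $H_c$ known and $\|B\|\le\beta$. A bound on $\|H\|/\delta$, polynomial in $n\Lambda/\delta$, is known as well. We put
\[
\theta=\delta/4,\qquad \kappa=1/5000,\qquad \gamma=\tau=\kappa\theta .
\]
The constants have not been optimized.

\subsection{Applying a smoothed projector}
Let $\theta_0=\theta/(2\log(1/\xi))$ and
\[
\chi(x)=\frac1\theta\int_{-\theta/2}^{\theta/2}\frac{ds}{1+\exp((x-s)/\theta_0)} .
\]
Then $0<\chi<1$, $\chi(0)=\frac12$ and $-1/\theta\le\chi'<0$. For $|x|\ge\theta$, $\chi(x)$ is within $\xi$ of the indicator of $\{x<0\}$. For symmetric $M$ and $M'$,
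\begin{equation}\label{coco}
\ip{M-M'}{\chi(M)-\chi(M')}\le-\theta\nF{\chi(M)-\chi(M')}^2 .
\end{equation}
To see this, multiply the scalar inequality for each pair of eigenvalues by the squared inner product of the corresponding eigenvectors, and sum.

\begin{lemma}\label{lem:apply}
For $\|\omega\|\le\sqrt n$, the vector $\chi(H)\omega$ can be computed with negligible error using $\tO(\beta/\delta)$ queries.
\end{lemma}
\begin{proof}
We use a pole expansion, as in \cite{LLYE}. The function $\chi$ is holomorphic and bounded by $2$ outside $\mathcal S=\{|\Re z|\le\theta,\ |\Im z|\ge\theta_0\}$. Let $\Lambda'\ge\max\{\|H\|,2\theta\}$, and apply Cauchy's formula on the boundary of
\[
\{z:\ |\Re z|\le2\Lambda',\ \ 2|\Im z|\le\max(\theta_0,|\Re z|-2\theta)\}.
\]
This contour splits into $O(\theta/\theta_0+\log(\Lambda'/\theta_0))$ segments, each shorter than a quarter of its distance to $\mathcal S\cup[-\Lambda',\Lambda']$. Gauss quadrature converges geometrically on each segment. It therefore suffices to solve $\tO(1)$ systems with matrices $H-zI$, where $z$ is at distance at least $\theta_0/2$ from the spectrum.

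Let $z'=z\pm\mathrm i\beta$, with the sign of $\Im z$. The matrix
\[
(H-zI)(H_c-z'I)^{-1}=I+(B\pm\mathrm i\beta I)(H_c-z'I)^{-1}
\]
has norm at most $3$. Its inverse $I-(B\pm\mathrm i\beta I)(H-zI)^{-1}$ has norm at most $1+4\beta/\theta_0$. Conjugate gradients on the normal equations thus need $\tO(\beta/\theta_0)$ queries.
\end{proof}

\subsection{The linear eigenvalue subproblem}
The next subroutine needs no gap. Its error is proportional to the squared distance from a reference projector. The first part of the construction uses greedy deflation, as in \cite{AL}.

\begin{lemma}\label{lem:ritz}
Let $\bar P$ be a rank-$p$ projector. With $\tO(p\sqrt{\beta/\delta})$ queries and negligible failure probability, one can compute $\lambda_p(H)$ and $\lambda_{p+1}(H)$ to within $3\tau+\negl$, and a rank-$p$ projector $P'$ such that
\begin{equation}\label{ritz}
\ip H{P'}\le\ip HP+\tfrac32\tau\nF{P-\bar P}^2+\negl
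\end{equation}
for every rank-$p$ projector $P$.
\end{lemma}
\begin{proof}
If $n\le3p+2$, we query all of $B$. Assume that $n>3p+2$.

\emph{Step 1: one vector.} We find a unit vector $y$ with $y^\top Hy\le\lambda_1(H)+\tau$. For $s\le\lambda_1(H_c)+\beta$, write $H-sI=D-M$, where
\[
D=H_c+(2\beta-s)I\succ0,\qquad 0\prec M=2\beta I-B\preceq3\beta I .
\]
If $\lambda_1(H)\le s-\tau/2$, then the largest eigenvalue of $D^{-1/2}MD^{-1/2}$ is at least $(1-\tau/(6\beta))^{-1}$. In that case randomized Lanczos \cite{KW} finds a Rayleigh quotient above $1$ in $\tO(\sqrt{\beta/\tau})$ steps, except with negligible probability. Any such Rayleigh quotient yields a unit vector with $y^\top Hy<s$. Bisection over $s\in[\lambda_1(H_c)-\beta,\lambda_1(H_c)+\beta]$ now gives the desired vector. The same procedure applies to the compression of $H$ to any known subspace.

\emph{Step 2: deflation.} Let $q=2p+2$. For $j=1,\dots,q$, obtain $y_j$ from Step 1 on the orthogonal complement of $\range\bar P+\operatorname{span}(y_1,\dots,y_{j-1})$, and let $m_j$ be the least eigenvalue of that compression. Put $\mathcal V=\range\bar P+\operatorname{span}(y_1,\dots,y_q)$. Let $H_\perp$ be the compression of $H$ to $\mathcal V^\perp$, and let $m=\lambda_1(H_\perp)$. Then $m_j\le m$.

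Let $H_j$ be the compression to $\operatorname{span}(y_j,\dots,y_q)$. We can write $H_j-m_jI=[c\ \,C]^\top[c\ \,C]$, where $\|c\|^2\le\tau$ and $C^\top C=H_{j+1}-m_jI$. The eigenvalues of this matrix are those of $CC^\top+cc^\top$. Since $m\ge m_j$,
\[
\tr(H_j-mI)_+\le\tr(H_{j+1}-mI)_++\tau .
\]
Hence $\tr(H_1-mI)_+\le q\tau$, so at least $p+1$ eigenvalues of $H_1$ are at most $m+2\tau$. Consequently $H'=H+3\tau(I-\Pi_{\mathcal V})$ satisfies $\lambda_{p+1}(H')\le m+2\tau$.

\emph{Step 3: the missing components.} Step 1, with half the tolerance, gives $\hat m\in[m,m+\tau/2]$. Put $N=H_\perp+(\tau/2-\hat m)I\succeq0$. Each of the lowest $p+1$ eigenvectors $x$ of $H'$ satisfies
\[
(I-\Pi_{\mathcal V})x=-(N+sI)^{-1}(I-\Pi_{\mathcal V})H\,\Pi_{\mathcal V}x
\]
for some $s\in[\tau/2,\,2\|H\|+3\tau]$. For $s\in[\sigma/2,\sigma]$, the series
\[
(N+sI)^{-1}=\sum_{i\ge0}(\sigma-s)^i(N+\sigma I)^{-i-1}
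\]
converges with ratio at most $1/2$. We enlarge $\mathcal V$ by the vectors $(N+\sigma I)^{-i-1}(I-\Pi_{\mathcal V})Hy$. Here $y$ runs through an orthonormal basis of $\mathcal V$, $\sigma$ through $\tO(1)$ dyadic multiples of $\tau$, and $i$ up to $\tO(1)$. The enlarged space contains the $p+1$ eigenvectors up to negligible errors.

For each solve, we precondition by the known matrix obtained from $N+\sigma I$ on replacing the compression of $B$ by $\beta I$. The condition number is then at most $1+2\beta/\sigma$, so a solve costs $\tO(\sqrt{\beta/\tau})$ queries.

Finally, we apply the Rayleigh--Ritz method for $H$ on the enlarged space, and let $P'$ project onto the lowest $p$ Ritz vectors. For $i\le p+1$, the $i$th Ritz value lies between $\lambda_i(H)$ and $\lambda_i(H')+\negl$. Both claims follow from $H'\preceq H+3\tau(I-\bar P)$ and $\ip{I-\bar P}{P}=\frac12\nF{P-\bar P}^2$.
\end{proof}

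\subsection{Sampling the density and the chemical potential}
Let $Q$ be symmetric and let $\omega$ have independent uniform $\pm1$ entries. We use the diagonal estimator of \cite{BKS}, centered at $\bar P$:
\begin{equation}\label{est}
\hat\rho=\diag\bar P+\omega\odot\big((Q-\bar P)\omega\big).
\end{equation}
Expanding the squares gives
\begin{equation}\label{var}
\Ex\hat\rho=\diag Q,\qquad
\Ex\|\hat\rho-\diag Q\|^2\le\nF{Q-\bar P}^2,\qquad
\operatorname{Var}(\mathbf 1^\top\hat\rho)\le2\nF{Q-\bar P}^2 .
\end{equation}
These bounds contain no factor $n$ or $p$. This is where locality helps, since only the diagonal of $Q$ has to be estimated.

The trace constraint is enforced through a multiplier, for which we take an approximate implicit step.

\begin{lemma}\label{lem:nu}
Let $\mu/\delta$ be polynomially bounded. With $\tO(\beta/\delta)$ queries one can find $\nu\in[\mu-\gamma n,\mu+\gamma n]$ such that, except with negligible probability, $Q=\chi(H-\nu I)$ satisfies
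\begin{equation}\label{nu}
|\nu-\mu+\gamma(\tr Q-p)|\le\gamma\nF{Q-\bar P}+\negl .
\end{equation}
\end{lemma}
\begin{proof}
Write $Q(\nu)=\chi(H-\nu I)$ and $h(\nu)=\nu-\mu+\gamma(\tr Q(\nu)-p)$. The function $h$ is negative at the left end of the interval and positive at the right end. By \eqref{var} and Lemma \ref{lem:apply}, a median of means of $\tO(1)$ fresh samples estimates $h(\nu)$ to within $\gamma\nF{Q(\nu)-\bar P}+\negl$, except with negligible probability.

Bisect according to the estimated signs until the interval $[\nu^-,\nu^+]$ has negligible length. Then $h(\nu^-)\le\gamma\nF{Q(\nu^-)-\bar P}+\negl$ and $h(\nu^+)\ge-\gamma\nF{Q(\nu^+)-\bar P}-\negl$. Since $h$ and $Q$ have polynomially bounded Lipschitz constants, either endpoint satisfies \eqref{nu}.
\end{proof}

\subsection{The complete method}
Given a potential $v$ and a sampled density $\hat\rho$, the new potential is
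\begin{equation}\label{prox}
v^+=\nabla G(\sigma),\qquad
\sigma=\operatorname*{arg\,min}_{\sigma'\in\R^n}\ G(\sigma')-v^\top\sigma'+\tfrac\gamma2\|\sigma'-\hat\rho\|^2 .
\end{equation}
This step uses no queries. For the Hartree energy it reads $v^+=K(K+\gamma I)^{-1}(v+\gamma\hat\rho)$. Algorithm \ref{alg} combines these ingredients. The matrices $Q_k$ in its inner loop are never formed.

\begin{algorithm}[ht]
\caption{A variance-reduced SCF method}\label{alg}
Input a rank-$p$ projector $\bar P$. Set $v=\nabla G(\diag\bar P)$ and $T=\lceil L/(\kappa\gamma)\rceil$.\\
\For{each epoch}{
Write $H(w)=A+\nabla e(\bar P)+\Diag w$ and set $v_0=v$.\\
Let $\mu_0$ be the average of the two eigenvalue estimates of Lemma \ref{lem:ritz} for $H(v_0)$.\\
\For{$k=0,\dots,T-1$}{
Compute $\nu_k$ by Lemma \ref{lem:nu} for $H(v_k)$ and $\mu_k$.\\
Draw a fresh sample $\hat\rho_k$ by \eqref{est} for $Q_k=\chi(H(v_k)-\nu_kI)$.\\
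Compute $v_{k+1}$ from $(v_k,\hat\rho_k)$ by \eqref{prox}, and set $\mu_{k+1}=\mu_k-\gamma(\mathbf 1^\top\hat\rho_k-p)$.
}
Draw $j$ uniformly from $\{0,\dots,T-1\}$.\\
Compute $P'$ by Lemma \ref{lem:ritz} for $H(v_j)$ and $\bar P$. Set $(\bar P,v)\gets(P',v_{j+1})$.
}
\end{algorithm}

\section{Convergence analysis}\label{sec:conv}

\begin{assumption}\label{ass}
Let $0<\delta\le\min\{L,\beta\}$.
\begin{itemize}
\item[(A1)] The function $g$ is convex on the symmetric matrices, and $\nabla g$ is $L$-Lipschitz in the Frobenius norm.
\item[(A2)] On $\mathcal D$, $\|\nabla e\|\le\beta$ and $\nabla e$ is $L_e$-Lipschitz in the Frobenius norm, with $L_e\le\kappa\delta/4$. For linear $e$ we have $L_e=0$.
\item[(A3)] There is a rank-$p$ projector $P_*$ that projects onto the lowest $p$ eigenvectors of $H_*=\nabla F(P_*)$, and $\lambda_{p+1}(H_*)-\lambda_p(H_*)\ge\delta$.
\end{itemize}
\end{assumption}

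For $P\in\mathcal D$, (A3) gives $\ip{H_*}{P-P_*}\ge\delta(p-\ip P{P_*})\ge\frac\delta2\nF{P-P_*}^2$. Therefore
\begin{equation}\label{growth}
F(P)-F(P_*)\ge\tfrac12(\delta-L_e)\nF{P-P_*}^2 .
\end{equation}
Thus the global minimizers of \eqref{prob} are exactly the matrices $X$ with $XX^\top=P_*$.

In the rest of this section, $g$ has the form \eqref{local}, where $G$ is convex on $\R^n$ and has an $L$-Lipschitz gradient. Put $\rho_*=\diag P_*$ and $v_*=\nabla G(\rho_*)$. We measure progress by
\[
\Phi(\bar P,v)=\nF{\bar P-P_*}^2+\frac{\|v-v_*\|^2}{L\theta}.
\]
In the next two lemmas we consider one epoch. The numbers $\Phi$ and $D=\nF{\bar P-P_*}^2$ refer to its start, and $r_k=\nF{Q_k-P_*}$.

\subsection{Progress in one epoch}

\begin{lemma}\label{lem:inner}
Conditionally on the start of the epoch,
\[
\Ex\Big[r_j^2+\frac{\|v_{j+1}-v_*\|^2}{L\theta}\Big]\le24\kappa\Phi+\negl .
\]
\end{lemma}
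\begin{proof}
The optimality condition in \eqref{prox} is $v^++\gamma\sigma=v+\gamma\hat\rho$. Convexity and smoothness of $G$ give $(v^+-v_*)^\top(\sigma-\rho_*)\ge\|v^+-v_*\|^2/L$. Hence
\begin{equation}\label{contract}
(1+\gamma/L)\|v_{k+1}-v_*\|\le\|v_k-v_*+\gamma(\hat\rho_k-\rho_*)\| .
\end{equation}
Since $\|\hat\rho_k-\rho_*\|\le3\sqrt n$, induction shows that $\|v_k-v_*\|\le3L\sqrt n$ in all epochs. The numbers $\mu_k$ and $\nu_k$ are then polynomially bounded too, whether or not the subroutines succeed. Failures of the subroutines and the errors of Lemma \ref{lem:apply} therefore contribute only negligible terms to the expectations below.

Let $\mu_*$ be the point of $[\lambda_p(H_*)+\theta,\lambda_{p+1}(H_*)-\theta]$ nearest to $\mu_0$, and put
\[
a_k=\|v_k-v_*\|^2,\qquad b_k=(\mu_k-\mu_*)^2,\qquad s_k=\nF{Q_k-\bar P}.
\]
This interval contains all points within $\theta$ of the midpoint of the gap. By Weyl's inequality and Lemma \ref{lem:ritz}, $|\mu_0-\mu_*|\le\|H(v_0)-H_*\|$. Thus $b_0\le2a_0+2L_e^2D$. Moreover, $\nF{\chi(H_*-\mu_*I)-P_*}$ is negligible.

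Let $\Ex_k$ denote the expectation over the sample $\hat\rho_k$, which is drawn after $\nu_k$. By \eqref{contract} and \eqref{var},
\begin{equation}\label{aeq}
(1+2\gamma/L)\,\Ex_ka_{k+1}\le a_k+2\gamma\ip{\Diag(v_k-v_*)}{Q_k-P_*}+\gamma^2(r_k^2+s_k^2)+\negl .
\end{equation}
For the multiplier we use the identity
\[
b_{k+1}=b_k+2(\mu_{k+1}-\mu_k)(\nu_k-\mu_*)+(\mu_{k+1}-\nu_k)^2-(\mu_k-\nu_k)^2 .
\]
By \eqref{nu} and \eqref{var}, $\Ex_k(\mu_{k+1}-\nu_k)^2\le3\gamma^2s_k^2+\negl$. Therefore
\begin{equation}\label{beq}
\Ex_kb_{k+1}\le b_k-2\gamma(\nu_k-\mu_*)\tr(Q_k-P_*)+3\gamma^2s_k^2+\negl .
\end{equation}

Put $M_k=H(v_k)-\nu_kI$ and $M_*=H_*-\mu_*I$. The two cross terms in \eqref{aeq} and \eqref{beq} add up to
\[
2\gamma\ip{M_k-M_*-\nabla e(\bar P)+\nabla e(P_*)}{Q_k-P_*}.
\]
By \eqref{coco} and (A2), this is at most
\[
-2\gamma\theta r_k^2+2\gamma L_e\sqrt D\,r_k+\negl\ \le\ -\gamma\theta r_k^2+\gamma L_e^2D/\theta+\negl .
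\]
We also have $r_k^2+4s_k^2\le9r_k^2+8D$, $9\gamma\le\theta/2$ and $8\gamma+L_e^2/\theta\le9\kappa\theta$. Adding \eqref{aeq} and \eqref{beq} thus gives
\[
\Ex\Big[a_{k+1}+b_{k+1}+\frac{2\gamma}La_{k+1}+\frac{\gamma\theta}2r_k^2\Big]
\le\Ex[a_k+b_k]+9\kappa\gamma\theta D+\negl .
\]
We sum over $k$ and divide by $\gamma T\ge L/\kappa$ to obtain
\[
\Ex\Big[\frac2La_{j+1}+\frac\theta2r_j^2\Big]
\le\frac{\kappa(3a_0+2L_e^2D)}L+9\kappa\theta D+\negl\le12\kappa\theta\Phi+\negl .
\]
Multiplication by $2/\theta$ proves the claim.
\end{proof}

The matrix $H(v_j)$ need not have a gap. However, only $O(r_j^2)$ of its eigenvalues can be misplaced, and this suffices to recover a good projector.

\begin{lemma}\label{lem:anchor}
If \eqref{ritz} holds for $H(v_j)$, then $\nF{P'-P_*}^2\le84r_j^2+48\kappa D+\negl$.
\end{lemma}
\begin{proof}
Write $r=r_j$. We work in an eigenbasis of $M_j=H(v_j)-\nu_jI$, with eigenvalues $\lambda_i$, and let $\Pi$ project onto the first $p$ basis vectors. Then $\Pi$ is a rank-$p$ projector nearest to $Q_j$. Hence $\nF{Q_j-\Pi}\le r$ and $\nF{\Pi-P_*}\le2r$.

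Since $\chi(-\theta/4)\le\frac34$ and $\chi(\theta/4)\ge\frac14$, at most $16r^2$ indices $i\le p$ have $\lambda_i>-\theta/4$. Likewise, at most $16r^2$ indices $i>p$ have $\lambda_i<\theta/4$.

The numbers $w_i=|P'_{ii}-\Pi_{ii}|\in[0,1]$ satisfy $\sum_{i\le p}w_i=\sum_{i>p}w_i=\frac12\nF{P'-\Pi}^2$. Keeping the indices $i\le p$ if $\lambda_p\ge0$, and the indices $i>p$ otherwise, we get
\[
\ip{M_j}{P'-\Pi}=\sum_i|\lambda_i-\lambda_p|\,w_i\ge\frac\theta4\Big(\frac12\nF{P'-\Pi}^2-16r^2\Big).
\]
By \eqref{ritz}, the left side is at most $3\tau(4r^2+D)+\negl$. Thus $\nF{P'-\Pi}^2\le38r^2+24\kappa D+\negl$. The claim follows from $\nF{P'-P_*}^2\le2\nF{P'-\Pi}^2+8r^2$.
\end{proof}

\subsection{Global convergence and complexity}

\begin{theorem}\label{thm:upper}
Suppose that Assumption \ref{ass} holds and that $g$ has the form \eqref{local}, with $G$ convex and $\nabla G$ $L$-Lipschitz. Let $0<\varepsilon<1/2$. From any starting projector, $O(\log(pL/(\delta\varepsilon)))$ epochs of Algorithm \ref{alg} produce a rank-$p$ projector $\bar P$ with $\Ex\nF{\bar P-P_*}^2\le\varepsilon$. The number of queries is at most
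\[
C\Big(p\sqrt{\frac\beta\delta}+\frac{L\beta}{\delta^2}\Big)\log^C\frac{n\Lambda}{\delta\varepsilon},
\]
where $C$ is an absolute constant.
\end{theorem}
\begin{proof}
By Lemmas \ref{lem:inner} and \ref{lem:anchor}, the expected value of $\Phi$ after an epoch is at most
\[
(84\cdot24+48)\kappa\Phi+\negl\le\tfrac12\Phi+\negl .
\]
Initially $\Phi\le2p(1+L/\theta)$. We take $\xi=\varepsilon(2n\Lambda/\delta)^{-C'}$ with a large absolute constant $C'$, so that the negligible term is at most $\varepsilon/4$. This proves the accuracy claim. Each epoch calls Lemma \ref{lem:ritz} twice and makes $O(L/\delta)$ inner steps, each of which costs $\tO(\beta/\delta)$ queries.
\end{proof}

\section{Nonlocal cheap terms}\label{sec:nonlocal}
We now take $e(P)=\ip BP$ and allow any $g$ that satisfies (A1). An upper bound follows by inserting Lemma \ref{lem:ritz} into the block Frank--Wolfe method \cite{AHHL}.

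\begin{proposition}\label{prop:fw}
Under Assumption \ref{ass} with linear $e$, a rank-$p$ projector $\hat P$ with $\Ex\nF{\hat P-P_*}^2\le\varepsilon<1/2$ can be computed with $Cp(L/\delta)\sqrt{\beta/\delta}\,\log^C(n\Lambda/(\delta\varepsilon))$ queries.
\end{proposition}
\begin{proof}
Given $P\in\mathcal D$, let $\bar P$ be a nearest rank-$p$ projector, so that $\nF{\bar P-P_*}\le2\nF{P-P_*}$. Apply Lemma \ref{lem:ritz} to $\nabla F(P)-\frac\delta4P$, and set $P^+=P+\eta(P'-P)$ with $\eta=\delta/(4L)$. Let $h=F(P)-F(P_*)$. Smoothness, \eqref{ritz}, convexity and \eqref{growth} give
\begin{align*}
F(P^+)-F(P)&\le\eta\big(\ip{\nabla F(P)}{P'-P}+\tfrac\delta8\nF{P'-P}^2\big)\\
&\le\eta\big(-h+(\tfrac\delta8+6\tau)\nF{P-P_*}^2+\negl\big)\le-\tfrac\eta2h+\negl .
\end{align*}
Iterate $\tO(L/\delta)$ times and return a nearest rank-$p$ projector.
\end{proof}

Complete knowledge of $g$ does not allow a better bound in general.

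\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $p\ge1$ and $L,\beta\ge C\delta$. There exist a dimension $n$, polynomial in $p$, $L/\delta$ and $\beta/\delta$, and a function $g$ satisfying (A1) and $0\preceq\nabla g\preceq4\delta I$, such that the following holds. For every randomized algorithm that knows $g$ and makes at most
\[
c\,p\,\frac L\delta\sqrt{\frac\beta\delta}
\]
queries, there is a matrix $B$ for which Assumption \ref{ass} holds and the output rank-$p$ projector $\hat P$ satisfies $\nF{\hat P-P_*}^2>p/2$ with probability at least $0.8$.
\end{theorem}

We first outline the proof. The solution lies near the kernel of a Wishart matrix, which is masked by about $pL/\delta$ small eigenvalues. At the solution, $\nabla g$ lifts these eigenvalues and opens the gap. Since $g$ is fixed in advance, the solution itself must tell $g$ which subspace to lift. It does so through a codeword stored in a second block of coordinates. We choose the codebooks sparse enough for $g$ to decode them, but dense enough that knowing them does not help the algorithm.

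\subsection{Two probabilistic lemmas}
Let $W=X^\top X$, where $X\in\R^{(d-p)\times d}$ is standard Gaussian, and let $U$ be a uniformly random orthonormal basis of $\ker W$. Suppose that an algorithm with independent internal randomness multiplies $W$ by adaptively chosen orthonormal vectors, the columns of $V=V_k\in\R^{d\times k}$. Its \emph{transcript} consists of its randomness, its queries and the replies. For the first $j$ columns $V_j$, define the oblique projector
\[
Z_j=I-V_j(V_j^\top WV_j)^{-1}V_j^\top W,\qquad Z=Z_k .
\]
The matrix $WZ_j$ is the error of the Nystr\"om approximation of $W$ on $V_j$. We use the following fact, proved in \cite{BHSW} for square factors and in \cite[Lemma 4.1]{Zhang} for rectangular ones. Given the first $j$ steps, $WZ_j$ is a standard Wishart matrix on $V_j^\perp$ with $d-p-j$ degrees of freedom.

The next lemma replaces the overlap $\nF{\Pi_VU}^2$, which is bounded in \cite[Lemma 4.5]{Zhang}, by the larger quantity
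\[
\Delta=-\log\det(I-U^\top\Pi_VU).
\]

\begin{lemma}\label{lem:wishart}
Let $1\le p,k\le d/8$.
\begin{itemize}
\item[(i)] Given the transcript, $U$ has the law of $\polar(ZN)$ with $N\in\R^{d\times p}$ standard Gaussian. Its density with respect to the uniform law on orthonormal $p$-frames in $\range Z$ is at most $\exp(d\Delta/2)$.
\item[(ii)] With probability at least $0.98$, $\Delta\le600pk/d$ and $\|Z\|\le\exp(6d)$.
\end{itemize}
\end{lemma}
\begin{proof}
We have $Z=Z(I-\Pi_V)$ and $(I-\Pi_V)Z=I-\Pi_V$. The kernel of $W$ is the image under $Z$ of $V^\perp\cap\ker(WZ)$, which is a uniformly random $p$-dimensional subspace of $V^\perp$. This gives the first claim.

The law of $\polar(ZN)$ is the matrix angular Gaussian law on $\range Z$ with parameter $\Omega=ZZ^\top$. Its density is $(\det\Omega)^{-p/2}\det(U^\top\Omega^{-1}U)^{-(d-k)/2}$ \cite{Chikuse}. For $x\in\range Z$ we have $x^\top\Omega^{-1}x=\|(I-\Pi_V)x\|^2\le\|x\|^2$. Hence $\det\Omega\ge1$, and (i) follows.

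For (ii), let $v$ be the query at step $j+1$. Then $WZ_jv=\zeta v+\sqrt\zeta\,w$, where $\zeta$ is chi-squared with $d-p-j$ degrees of freedom and $w$ is an independent standard Gaussian vector in $V_{j+1}^\perp$. One step of block elimination gives
\[
Z_{j+1}=Z_j(I-vv^\top)-\zeta^{-1/2}Z_jvw^\top .
\]
Conditionally on the first $j$ steps, it follows that
\[
\Ex\,Z_{j+1}Z_{j+1}^\top=Z_jZ_j^\top+\frac{p+1}{d-p-j-2}\,Z_jvv^\top Z_j^\top .
\]
Let $a=p/(d-k-p)$. By concavity and the determinant lemma, the expectation of $\log\det(I+aZ_jZ_j^\top)$ increases by at most $(p+1)/(d-p-j-2)\le4p/d$ in each step. It starts at $d\log(1+a)$. With $T=\Pi_VZ$, its final value is $(d-k)\log(1+a)+\Ex\Psi$, where
\[
\Psi=\log\det\Big(I+\frac p{d-k}TT^\top\Big).
\]
Thus $\Ex\Psi\le6pk/d$.

Given the transcript, $\Delta$ has the law of $\log\det(I+TYY^\top T^\top)$, where $Y$ is a uniform $p$-frame in $V^\perp$. Concavity gives $\Ex\Delta\le\Ex\Psi$. Now apply Markov's inequality to $\Delta$ and $\Psi$, and use $\|Z\|^2\le1+\|T\|^2\le d\exp(\Psi)$.
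\end{proof}

\begin{lemma}\label{lem:sample}
Let $\{f_\vartheta\}$ be functions with values in $[0,M]$, $M\ge1$, indexed by a subset of the ball of radius $\exp(D)$ in $\R^D$. Suppose that $f_\vartheta(x)$ is $\exp(D)$-Lipschitz in $\vartheta$ for every $x$. If $x_1,\dots,x_N$ are i.i.d.\ and $N\ge CM^2D^2$ for a large absolute constant $C$, then with probability at least $1-\exp(-D)$,
\[
\Big|\frac1N\sum_if_\vartheta(x_i)-\Ex f_\vartheta(x_1)\Big|\le0.01\quad\text{for all }\vartheta .
\]
\end{lemma}
\begin{proof}
The index set has a net of mesh $\exp(-D)/400$ with $\exp(O(D^2))$ points. Apply Hoeffding's inequality with deviation $0.005$ at each point of the net, and take a union bound.
\end{proof}

We also use concentration of measure on the special orthogonal group \cite[Chapter 5]{Meckes}. If $\Pi$ is a projector on $\R^N$ of rank at most $s^2N/4$ and $Y$ is a uniform $p$-frame, then
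\begin{equation}\label{conc}
\Pb\big(\nF{\Pi Y}>s\sqrt p\big)\le\exp(-20c_0s^2Np)
\end{equation}
for an absolute constant $c_0>0$. Indeed, $\nF{\Pi Y}$ is $1$-Lipschitz and has mean at most $s\sqrt p/2$.

\subsection{Construction of the hard problems}
We scale so that $\delta=1/4$. We choose a small absolute constant $t$, then a small constant $\alpha$ depending on $t$, and finally a large constant $C$ in Theorem \ref{thm:lower}. Constants in $O(\cdot)$ do not depend on $t$, whereas those in $O_t(\cdot)$ may. A term $o(1)$ tends to zero as $C\to\infty$. Put
\[
m=\lfloor tpL/8\rfloor,\qquad d=\lfloor m\sqrt\beta/100\rfloor,\qquad d'=d^3,\qquad n=d+d',\qquad k=\lfloor\alpha d\rfloor .
\]
Then $p/m$, $m/d$ and $1/d$ are all $o(1)$.

\medskip\noindent\emph{The base distribution $\Pb_0$.} Take $W$ and $U$ as above. Independently, take standard Gaussian matrices
\[
\Gamma\in\R^{d'\times d},\qquad N_0\in\R^{(d-k)\times p},\qquad N_1\in\R^{d\times p},\qquad N_2\in\R^{d'\times p}.
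\]
Put $R=(N_0^\top N_0)^{1/2}$ and define two noisy \emph{tags},
\[
C_1=UR+tN_1,\qquad C_2=\Gamma U+tN_2 .
\]
The entries of $C_2$ are i.i.d.\ $\mathcal N(0,1+t^2)$ and independent of $(W,U,C_1)$. With $r=\lfloor m/2\rfloor$, $\lambda=r(r-1)/(100d)$ and $J=\Gamma/\sqrt{d'}$, the expensive matrix is
\begin{equation}\label{B}
B=\begin{pmatrix}W/\lambda&-J^\top\\-J&0\end{pmatrix}.
\end{equation}
Let $S$ be the span of eigenvectors $p+1,\dots,p+m$ of $W$. Fix a $t$-net of the $m$-dimensional subspaces of $\R^d$, in the spectral norm of their projectors, with $\exp(O_t(dm))$ elements. Let $\hat S$ be a net element nearest to $S$.

\medskip\noindent\emph{The codebooks and the function $g$.} Let $\mathcal L_1$ be a list of $\lceil\exp(c_0t^2dp)\rceil$ independent copies of $C_1$. For each net element $S'$, let $\mathcal L_2(S')$ be an independent list of $\lceil\exp(c_0d'p)\rceil$ independent copies of $C_2$. Call $S'$ \emph{admissible} if $\nF{\Pi_{S'}\Pi_x}\le10t\sqrt p$ for all $x\in\mathcal L_1$. Let $\mathcal Y$ be the convex hull of $0$ and of the block diagonal matrices
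\[
\Pi_{S'}\oplus t\Pi_y,\qquad S'\text{ admissible},\quad y\in\mathcal L_2(S').
\]
We define
\begin{equation}\label{g}
g(P)=\max_{Y\in\mathcal Y}\ \ip YP-\frac1{2L}\nF Y^2 .
\end{equation}
This function is convex, and $\nabla g(P)$ is the Euclidean projection of $LP$ onto $\mathcal Y$. Hence (A1) holds and $0\preceq\nabla g\preceq I$.

\medskip\noindent\emph{The distributions $\Pb_1$ and $\Pb_2$.} Fix the lists. Under both distributions, $C_1$ is drawn uniformly from $\mathcal L_1$, and $(W,U)$ is drawn from its $\Pb_0$-law given $C_1$. Under $\Pb_1$, the pair $(\Gamma,C_2)$ is then generated as under $\Pb_0$. Under $\Pb_2$, $C_2$ is drawn uniformly from $\mathcal L_2(\hat S)$, and $\Gamma$ is drawn from its $\Pb_0$-law given $(U,C_2)$. These conditional laws are defined for all values of the tags, because the noise is Gaussian. The hard input is \eqref{B} under $\Pb_2$.

Write $\hat J=\polar(J)$. We call an outcome \emph{regular} if:
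\begin{itemize}
\item[(R1)] $\|W\|\le9d$ and $\lambda_{p+m+1}(W)\ge\lambda$;
\item[(R2)] $\|\Pi_{C_1}-\Pi_U\|\le5t$ and $\sigma_{\min}(C_1)\ge\sqrt d/3$;
\item[(R3)] $\|J-\hat J\|\le t$ and $\|C_2/\sqrt{d'}-\hat JU\|\le3t$;
\item[(R4)] $\hat S$ is admissible, and $\nF{\Pi_y\hat JU}\le\sqrt p/2$ for every entry $y\ne C_2$ of every list $\mathcal L_2(S')$.
\end{itemize}

\begin{lemma}\label{lem:regular}
Averaged over the lists, the $\Pb_2$-probability of a regular outcome is at least $0.99-o(1)$. For a regular outcome, \eqref{B} and \eqref{g} satisfy Assumption \ref{ass}, and
\[
\|P_*-X_0X_0^\top\|=O(t),\qquad\text{where }X_0=\frac1{\sqrt2}\begin{pmatrix}U\\ \hat JU\end{pmatrix}.
\]
\end{lemma}
\begin{proof}
After averaging over the lists, $(W,U,C_1,\Gamma,C_2)$ has its $\Pb_0$-law. The unselected list entries are independent of it and have uniformly distributed ranges. The standard bounds on the extreme singular values of Gaussian matrices give (R2), (R3) and $\|W\|\le9d$ with probability $1-o(1)$.

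A fixed principal submatrix $W'$ of $W$ of order $d-p-r$ satisfies $\Ex\tr(W')^{-1}=(d-p-r)/(r-1)$. By Markov's inequality, with probability at least $0.99$ it has at most $r$ eigenvalues below $\lambda$. By interlacing, $W$ then has at most $p+2r\le p+m$ such eigenvalues. This gives (R1).

Since $S\perp U$, (R2) implies $\nF{\Pi_{\hat S}\Pi_{C_1}}\le6t\sqrt p$. For the unselected entries, (R4) follows with probability $1-o(1)$ from \eqref{conc} and a union bound. Here we use that the lists $\mathcal L_2(S')$ have at most $\exp(3c_0d'p)$ entries in total.

Now consider a regular outcome. First, $\|B\|\le9d/\lambda+2\le\beta$. Put
\[
Y=\Pi_{\hat S}\oplus t\Pi_{C_2}\in\mathcal Y,\qquad
H_0=\begin{pmatrix}W/\lambda+\Pi_S&-\hat J^\top\\-\hat J&0\end{pmatrix}
\succeq\begin{pmatrix}I-\Pi_U&-\hat J^\top\\-\hat J&0\end{pmatrix}.
\]
The last matrix has the eigenvalue $-1$ with multiplicity $p$, and its other eigenvalues are at least $(1-\sqrt5)/2$. Also $H_0X_0=-X_0$ and $\|B+Y-H_0\|\le3t$. Hence $B+Y$ has a gap of at least $1/4$ above its $p$th eigenvalue, and its lowest spectral projector $P_*$ is within $O(t)$ of $X_0X_0^\top$.

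It remains to prove that $\nabla g(P_*)=Y$. By (R3), $\ip Y{P_*}\ge(\frac12-O(t))tp$. Let $Y'=\Pi_{S'}\oplus t\Pi_y$ be another generator of $\mathcal Y$. Admissibility and (R2) give $\nF{\Pi_{S'}U}=O(t)\sqrt p$. Together with (R4), this yields
\[
\ip{Y'}{P_*}=\nF{(\Pi_{S'}\oplus0)P_*}^2+t\nF{(0\oplus\Pi_y)P_*}^2\le O(t^2)p+(\tfrac18+O(t))tp .
\]
So $\ip{Y-Y'}{P_*}\ge tp/4$, and the same holds for $Y'=0$. Since $\ip Y{Y'}\ge0$,
\[
\ip{LP_*-Y}{Y'-Y}\le-Ltp/4+m+t^2p\le0 .
\]
Thus $Y$ is the projection of $LP_*$ onto $\mathcal Y$, and (A3) holds.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
Consider an algorithm that makes at most $k/2-p$ queries, and fix its random seed. We append an orthonormal basis of its output as $p$ further queries.

For a query $(x_1,x_2)\in\R^d\times\R^{d'}$, we first reveal $\Gamma^\top x_2$. We then reveal the products of $W$ and of $\Gamma$ with both $x_1$ and $\Gamma^\top x_2$. These data determine the product with $B$. After orthonormalization and padding, the vectors multiplied by $W$ and $\Gamma$ are the columns of a matrix $V\in\R^{d\times k}$, and
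\[
\range\hat P\subset\range V\oplus\R^{d'}.
\]
We show that the event $\mathcal E=\{\nF{\Pi_VU}\le20t\sqrt p\}$ is likely under $\Pb_2$. Lemma \ref{lem:sample} will be applied with $D=d^{10}$ to two families of functions that do not depend on the algorithm. One choice of lists therefore works for all algorithms, including those that depend on the lists.

\medskip\noindent\emph{Step 1: from $\Pb_0$ to $\Pb_1$.} Under both laws $\Gamma$ is independent of $(W,U,C_1)$, so we regard it as internal randomness. Let $\varphi_s$ be the density of a $d\times p$ matrix with i.i.d.\ $\mathcal N(0,s)$ entries, and let $q$ be the $\Pb_0$-density of $C_1$. By Lemma \ref{lem:wishart}(i), the density of $C_1$ given the transcript is
\[
q_Z(x)=\Ex_{N,R}\,\varphi_{t^2}\big(x-\polar(ZN)R\big).
\]
By Bayes' formula, conditioning on $C_1=x$ multiplies the law of the transcript by $q_Z(x)/q(x)$.

Let $\Delta_0=600\alpha p$, and let $\tilde q_Z\le q_Z$ be the contribution of the event $\{\Delta\le\Delta_0\}$ to this density. A uniform frame in $\range Z$, multiplied by $R$, is a standard Gaussian matrix with columns in $\range Z$. After adding $tN_1$, its density is at most $(1+t^{-2})^{kp/2}\varphi_{1+t^2}$. So Lemma \ref{lem:wishart}(i) gives
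\[
\tilde q_Z\le\exp(d\Delta_0/2)\,(1+t^{-2})^{kp/2}\,\varphi_{1+t^2}.
\]
The set $\mathcal C=\{x:\nF x\le3\sqrt{dp},\ \varphi_{1+t^2}(x)\le100q(x)\}$ has $q$-measure at least $0.99-o(1)$. On this set $\tilde q_Z/q\le M_1$, where $M_1=100\exp(O_t(\alpha)dp)$.

Let $\psi$ equal $1$ on $[0,3t\sqrt{dp}]$, vanish beyond $4t\sqrt{dp}$, and be linear in between. For $\|Z\|\le\exp(6d)$, define
\[
f_{Z,\Pi_V}(x)=\mathbf 1_{\mathcal C}(x)\,\min\{q_Z(x)/q(x),\,M_1\}\,\psi(\nF{\Pi_Vx}).
\]
These functions are $\exp(O_t(dp))$-Lipschitz in $(Z,\Pi_V)$. Indeed, $\|\nabla\varphi_{t^2}\|$ and, on $\mathcal C$, $1/q$ are bounded by $\exp(O_t(dp))$. The perturbation bound for the polar factor \cite{Li} gives
\[
\nF{\polar(ZN)-\polar(Z'N)}\le\frac{3\nF{Z-Z'}\,\|N\|}{\sigma_{\min}((I-\Pi_V)N)},
\]
and $\Ex\,\sigma_{\min}((I-\Pi_V)N)^{-2}\le p/(d-k-p-1)\le1$.

For small $\alpha$, the list $\mathcal L_1$ is long enough for Lemma \ref{lem:sample}. Suppose that its conclusion holds. Since $\min\{q_Z/q,M_1\}\ge\tilde q_Z/q$ on $\mathcal C$,
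\begin{align*}
\Pb_1\big(\nF{\Pi_VC_1}\le4t\sqrt{dp}\big)
&\ge\Ex_0\Big[\mathbf 1_{\|Z\|\le\exp(6d)}\frac1{|\mathcal L_1|}\sum_{x\in\mathcal L_1}f_{Z,\Pi_V}(x)\Big]\\
&\ge\Pb_0\big(\|Z\|\le\exp(6d),\ \Delta\le\Delta_0,\ C_1\in\mathcal C,\ \nF{\Pi_VC_1}\le3t\sqrt{dp}\big)-0.01\\
&\ge0.95 .
\end{align*}
The last step uses Lemma \ref{lem:wishart}(ii) and $\nF{\Pi_VC_1}\le\sqrt\Delta\,\|R\|+t\nF{N_1}$, with $\alpha$ small. If $\nF{\Pi_VC_1}\le4t\sqrt{dp}$ and (R2) holds, then $\nF{\Pi_VU}\le(12+5)t\sqrt p$. Therefore
\begin{equation}\label{step1}
\Pb_1(\mathcal E)\ge0.95-\Pb_1(\text{(R2) fails}).
\end{equation}

\medskip\noindent\emph{Step 2: from $\Pb_1$ to $\Pb_2$.} Fix $(W,U,C_1)$, which has the same law under both distributions. The replies involving $\Gamma$ now determine the whole run, and hence the event $\mathcal E$. Let $V'$ be the span of the vectors $x_2$. By construction $\Gamma^\top V'\subset\range V$.

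Under $\Pb_1$, the replies are adaptive linear measurements of a standard Gaussian matrix. Given them, $\Gamma$ therefore has the law of
\[
\Gamma\Pi_V+(I-\Pi_{V'})\tilde\Gamma(I-\Pi_V)
\]
with a fresh standard Gaussian matrix $\tilde\Gamma$. Thus $C_2$ is conditionally Gaussian, with mean $b=\Gamma\Pi_VU$ and covariance
\[
\Sigma=t^2I+(I-U^\top\Pi_VU)\otimes(I-\Pi_{V'}).
\]
On the event $\mathcal E'=\mathcal E\cap\{\|\Gamma\Pi_V\|\le2\sqrt{d'}\}$, we have
\begin{equation}\label{params}
\nF b\le40t\sqrt{d'p},\qquad t^2I\preceq\Sigma\preceq(1+t^2)I,\qquad\tr\big((1+t^2)I-\Sigma\big)\le401t^2d'p .
\end{equation}

Let $\ell_{b,\Sigma}$ be the density of $\mathcal N(b,\Sigma)$ with respect to $\mathcal N(0,(1+t^2)I)$. By convexity, $\log\frac{1+t^2}{1+t^2-s}\le s\log(1+t^{-2})$ for $0\le s\le1$. Hence, under \eqref{params} and for $\nF y\le2\sqrt{d'p}$,
\[
\log\ell_{b,\Sigma}(y)\le\tfrac12\log\det\big((1+t^2)\Sigma^{-1}\big)+\nF y\nF b=O(t)\,d'p .
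\]
The functions $\ell_{b,\Sigma}(y)\mathbf 1\{\nF y\le2\sqrt{d'p}\}$ are thus bounded by $\exp(O(t)d'p)$. They are $\exp(O_t(d'p))$-Lipschitz on the convex parameter set \eqref{params}. Since $t$ is small compared with $c_0$, Lemma \ref{lem:sample} applies. With probability $1-o(1)$, its conclusion holds for all the lists $\mathcal L_2(S')$ at once.

By Bayes' formula, the law of the replies under $\Pb_2$ has density $|\mathcal L_2(\hat S)|^{-1}\sum_{y\in\mathcal L_2(\hat S)}\ell_{b,\Sigma}(y)$ with respect to their law under $\Pb_1$. We integrate over $\mathcal E'$ and then over $(W,U,C_1)$ to get
\begin{equation}\label{step2}
\Pb_2(\mathcal E)\ge\Pb_1\big(\mathcal E',\ \nF{C_2}\le2\sqrt{d'p}\big)-0.01\ge\Pb_1(\mathcal E)-0.02 .
\end{equation}

\medskip\noindent\emph{Step 3: fixing $g$.} By Lemma \ref{lem:regular}, we can fix lists for which all the above applications of Lemma \ref{lem:sample} succeed and the outcome is regular with $\Pb_2$-probability at least $0.98$. This fixes $g$ independently of the algorithm. The event (R2) has the same probability under $\Pb_1$ and $\Pb_2$. By \eqref{step1} and \eqref{step2}, with probability at least $0.89$ the outcome is regular and $\mathcal E$ holds. In that case
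\[
\nF{(I-\hat P)P_*}\ge\frac{\nF{(I-\Pi_V)U}}{\sqrt2}-O(t)\sqrt p\ge\Big(\frac1{\sqrt2}-O(t)\Big)\sqrt p ,
\]
so $\nF{\hat P-P_*}^2=2\nF{(I-\hat P)P_*}^2>p/2$.

Averaging over the seed, we find a regular outcome on which the algorithm fails with probability at least $0.8$. Finally, $k/2-p\ge c\,p(L/\delta)\sqrt{\beta/\delta}$ for an absolute constant $c>0$. This completes the proof. \qed

\section{Conclusion}
For convex cheap terms and a gapped solution, we have shown that the structure of the nonlinearity decides the cost of self-consistency. If it depends only on the density, a problem with sufficiently many orbitals costs as much as one linear eigenvalue problem, up to logarithmic factors. A general convex nonlinearity can multiply that cost by $L/\delta$, even when it is known completely.

These results count expensive products in exact arithmetic, and we have not tested Algorithm \ref{alg} numerically. We do not know whether the term $L\beta/\delta^2$ in Theorem \ref{thm:upper} can be reduced to $(L/\delta)\sqrt{\beta/\delta}$. The function \eqref{g} has an exponentially long description, and it remains open whether a known quadratic nonlocal term can be equally costly. Self-consistent exchange with curvature comparable to the gap is also outside our analysis.

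\begin{thebibliography}{99}\small
\bibitem{AHHL} Z. Allen-Zhu, E. Hazan, W. Hu, and Y. Li, \emph{Linear convergence of a Frank--Wolfe type algorithm over trace-norm balls}, NeurIPS, 2017.
\bibitem{AL} Z. Allen-Zhu and Y. Li, \emph{LazySVD: Even faster SVD decomposition yet without agonizing pain}, NeurIPS, 2016.
\bibitem{BNR} R. Baer, D. Neuhauser, and E. Rabani, \emph{Self-averaging stochastic Kohn--Sham density-functional theory}, Phys. Rev. Lett., 111 (2013), 106402.
\bibitem{BKS} C. Bekas, E. Kokiopoulou, and Y. Saad, \emph{An estimator for the diagonal of a matrix}, Appl. Numer. Math., 57 (2007), pp. 1214--1229.
\bibitem{BHSW} M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, \emph{The gradient complexity of linear regression}, COLT, 2020; arXiv:1911.02212.
\bibitem{CL} Y. Cai and M. Lindsey, \emph{Toward optimal-scaling DFT: stochastic Hartree theory in the thermodynamic and complete basis set limits at arbitrary temperature}, preprint, 2025.
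\bibitem{CKL} E. Canc\`es, G. Kemlin, and A. Levitt, \emph{Convergence analysis of direct minimization and self-consistent iterations}, SIAM J. Matrix Anal. Appl., 42 (2021), pp. 243--274.
\bibitem{Chikuse} Y. Chikuse, \emph{The matrix angular central Gaussian distribution}, J. Multivariate Anal., 33 (1990), pp. 265--274.
\bibitem{DFXY} L. Ding, Y. Fei, Q. Xu, and C. Yang, \emph{Spectral Frank--Wolfe algorithm: Strict complementarity and linear convergence}, ICML, 2020; arXiv:2006.01719.
\bibitem{Garber} D. Garber, \emph{A randomized linearly convergent Frank--Wolfe-type method for smooth convex minimization over the spectrahedron}, arXiv:2503.01441.
\bibitem{HJLWY} J. Hu, B. Jiang, L. Lin, Z. Wen, and Y. Yuan, \emph{Structured quasi-Newton methods for optimization with orthogonality constraints}, arXiv:1809.00452.
\bibitem{JZ} R. Johnson and T. Zhang, \emph{Accelerating stochastic gradient descent using predictive variance reduction}, NeurIPS, 2013.
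\bibitem{KW} J. Kuczy\'nski and H. Wo\'zniakowski, \emph{Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start}, SIAM J. Matrix Anal. Appl., 13 (1992), pp. 1094--1122.
\bibitem{Li} R.-C. Li, \emph{New perturbation bounds for the unitary polar factor}, SIAM J. Matrix Anal. Appl., 16 (1995), pp. 327--332.
\bibitem{Lin} L. Lin, \emph{Adaptively compressed exchange operator}, J. Chem. Theory Comput., 12 (2016), pp. 2242--2249.
\bibitem{LL} L. Lin and M. Lindsey, \emph{Convergence of adaptive compression methods for Hartree--Fock-like equations}, Comm. Pure Appl. Math., 72 (2019), pp. 451--499.
\bibitem{LLYE} L. Lin, J. Lu, L. Ying, and W. E, \emph{Pole-based approximation of the Fermi--Dirac function}, Chin. Ann. Math. Ser. B, 30 (2009), pp. 729--742.
\bibitem{Meckes} E. Meckes, \emph{The Random Matrix Theory of the Classical Compact Groups}, Cambridge University Press, 2019.
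\bibitem{NBR} D. Neuhauser, R. Baer, and E. Rabani, \emph{Embedded fragment stochastic density functional theory}, J. Chem. Phys., 141 (2014), 041102.
\bibitem{SAR} M. Simchowitz, A. El Alaoui, and B. Recht, \emph{Tight query complexity lower bounds for PCA via finite sample deformed Wigner law}, STOC, 2018; arXiv:1804.01221.
\bibitem{Wyner} A. D. Wyner, \emph{The wire-tap channel}, Bell System Tech. J., 54 (1975), pp. 1355--1387.
\bibitem{Zhang} H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin, \emph{Matrix-vector complexity of low-rank approximation}, arXiv:2609.35840.
\end{thebibliography}

\end{document}
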